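# How many label powers does batch reuse need? The role of the degree in learning single-index polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGD that reuses each sample learns Gaussian single-index polynomials from nearly linearly many samples. The reason, due to Lee, Oko, Suzuki and Wu, is that reuse generates powers of the label, and some power $i\le C_q$ of every degree-$q$ polynomial has information exponent at most 2. The number $C_q$ comes from a compactness argument that gives no rate. We prove
$$q^{2/3-o(1)}\le C_q\le O(q).$$
A single exponent works for all centered links at once, and the least such exponent is $\Theta(q)$. With a cubic activation, $\Theta(\log q)$ passes over each sample are necessary and sufficient for weak recovery in near-linear time. Our construction also resists arbitrary label transformations: it gives single-index polynomials for which low-degree tests need $\exp(q^{3/2-o(1)})\,d$ samples. For these tests, links of degree $(\log d)^{2/3+o(1)}$ are already superpolynomially hard.

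## 1 Introduction

In a Gaussian single-index model, the label depends on a high-dimensional input through one hidden unit vector $\boldsymbol\theta$:
$$y=\sigma_*(\langle\boldsymbol x,\boldsymbol\theta\rangle)+\varsigma,\qquad \boldsymbol x\sim\mathcal N(0,\boldsymbol I_d).\tag{1}$$
The cost of one-pass SGD is set by the information exponent $\mathrm{IE}(\sigma_*)$, the lowest positive degree in the Hermite expansion of the link [BGJ21]. Taking several steps on the same data transforms the label nonlinearly, which can lower this exponent [DTA+24, ADK+24].

Lee, Oko, Suzuki and Wu [LOSW24] turned this effect into an $\tilde O(d)$ guarantee for every polynomial link. Their Proposition 6 states that, for every nonconstant polynomial $g$ of degree at most $q$, one of $g,g^2,\dots,g^{C_q}$ has information exponent at most 2. We write $C_q$ for the least integer with this property.

This number is an input to their algorithm, whose activation is required to have degree at least $C_q$. Yet its existence is proved by compactness, and later work uses it as a black box [CWL+25, TME25]. We therefore ask:

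> *How many powers of the label must batch reuse generate to learn every link of degree $q$? How much signal do these powers, or any other transformations, expose?*

### 1.1 Our Contributions

**Theorem (informal).** *For links of degree $q$, the first $O(q)$ powers of the label always suffice, and the first $q^{2/3-o(1)}$ powers can all fail. For some links, every label transformation has correlation at most $\exp(-q^{3/2-o(1)})$ with the first two Hermite polynomials.*

- The upper bound comes with a sign. For a centered link, every even power above $Cq$ has a positive second Hermite coefficient. No exponent below $cq$ works for all links (Theorem 1).
- The lower bound (Theorem 2) is an obstruction for SGD itself. With two passes per sample, a polynomial activation must have degree at least $q^{2/3-o(1)}$. With a cubic activation, the right number of passes is $\Theta(\log q)$ (Theorem 3).
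- For low-degree tests, the constant in "$n\simeq d$" is superexponential in $q$, although there is only one hidden direction (Theorem 4 and Corollary 5). A constant $\exp(O(q^2))$ is achievable (Proposition 6).

The orders $\Theta(q)$ and $\Theta(\log q)$ are tight. We do not close the gap between the exponents $2/3$ and $1$, or between $3/2$ and $2$.

## 2 Problem Setting and Prior Works

**Notations.** $Z$ is a standard Gaussian with density $\phi$, and $\|g\|_r=(\mathbb E|g(Z)|^r)^{1/r}$. In model (1), $Z=\langle\boldsymbol x,\boldsymbol\theta\rangle$. The orthonormal Hermite polynomials are $\mathsf{He}_j$, and the Chebyshev polynomials are $T_k$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *link of degree $q$* is a real polynomial of degree at most $q$ with Gaussian mean 0 and variance 1. The noise is independent of $\boldsymbol x$ and satisfies $\mathbb Ee^{|\varsigma|}\le3$. This covers zero noise and standard Gaussian noise.

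### 2.1 What Is Known About the Degree

- **Label powers.** Oko, Song, Suzuki and Wu [OSSW24] showed that there are "superorthogonal" polynomials, any prescribed number of whose powers have large information exponent. Thus $C_q\to\infty$. We know of no previously stated growth rate, upper or lower.
- **Noise sensitivity.** Defilippis et al. [DKLM26] call the first $i$ with $\mathbb E[\sigma_*^i\mathsf{He}_2]\ne0$ the noise sensitivity exponent. For even links, they show that it governs the computational threshold at large noise. Theorems 1 and 2 bound its largest value in degree $q$.
- **Arbitrary transformations.** The signal available in Hermite degree $j$ is $\lambda_j^2=\mathbb E\big[\mathbb E[\mathsf{He}_j(Z)\mid y]^2\big]$ [MM18, DPLB24]. Chen and Meka [CM20] bound a second-order signal away from zero by compactness. Their Remark 1.4 anticipates $2^{-O(q^2)}$ for their thresholding statistic, and suggests a scaled Chebyshev polynomial as its worst case. This concerns one statistic and does not limit other transformations.

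Our construction starts from that Chebyshev polynomial, which is a polynomial version of the hard cosine neuron of [SZB21].

### 2.2 Challenges in Proving a Lower Bound

A link has about $q$ coefficients, so one might hope to cancel about $q$ moments by counting parameters. But the solution must be real. Even powers are nonnegative, and $z^2-1$ is negative only on $(-1,1)$. This positivity is what proves our upper bound, and it rules out a direct Borsuk–Ulam argument. To resist all transformations, one must also control infinitely many moments with finitely many coefficients.

## 3 The Number of Label Powers

### 3.1 Upper and Lower Bounds

**Theorem 1.**

*(i) For every link $g$ of degree $q$ and every even $I\ge Cq$,*
$$\mathbb E[g(Z)^I(Z^2-1)]\ge2\,\mathbb E[g(Z)^I].$$
*Hence every nonconstant polynomial of degree at most $q$ has a power $i=O(q)$ with nonzero second Hermite coefficient. In particular, $C_q=O(q)$.*

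*(ii) For every $1\le I\le cq$, some link $g$ of degree $q$ has $\mathrm{IE}(g^I)\ge4$.*

In part (ii), the link depends on $I$. The next theorem gives one link that defeats all small powers together.

**Theorem 2.** *Let $q\ge C$ and $2\le P\le q/\log^9q$ be integers. There is an even link $\sigma_*$ of degree $q$ such that*
$$\mathrm{IE}(\sigma_*^i)>P\qquad\text{for all }1\le i\le c\Big(\frac{q}{P\log^2q}\Big)^{2/3}.$$
*In particular, $C_q\ge c\,q^{2/3}/\log^{4/3}q$.*

### 3.2 Consequences for SGD with Reused Samples

**Algorithm 1.** Fix a polynomial activation $\sigma$ of degree $r+1\ge2$, a number of passes $s$, a step size $\eta$ and an interpolation parameter $\xi$. Draw $\boldsymbol w$ uniformly from the unit sphere. For each fresh sample $(\boldsymbol x,y)$:

1. Set $\boldsymbol x_\perp=(\boldsymbol I_d-\boldsymbol w\boldsymbol w^\top)\boldsymbol x$ and $\boldsymbol w'=\boldsymbol w$.
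2. Repeat $s$ times: $\boldsymbol w'\leftarrow\boldsymbol w'+\eta y\,\sigma'(\langle\boldsymbol w',\boldsymbol x\rangle)\,\boldsymbol x_\perp$.
3. Set $\boldsymbol w\leftarrow\boldsymbol w+(1-\xi)(\boldsymbol w'-\boldsymbol w)$ and normalize.

For $s=2$, this is the single-neuron dynamics to which [LOSW24] reduce first-layer training. As in their appendix, we allow $\xi>1$. The update is a polynomial in $y$ of degree
$$J=1+r+\dots+r^{s-1}.$$

**Theorem 3.** *Fix $q,r,s$ and let $d\to\infty$.*

*(i) Suppose $J\ge Cq$ and $\sigma'(u)=(1+u)^r$. Fix any link of degree $q$ and take $\eta=c_\eta/d$. For all but finitely many $c_\eta>0$, and for one of the choices $\xi=1\pm1/\log d$, the overlap $|\langle\boldsymbol w,\boldsymbol\theta\rangle|$ reaches a positive constant within $O(d\log^2d)$ samples, with probability $1-o(1)$.*

*(ii) For $q\ge C$, there is a link of degree $q$ with the following property. Suppose $J\le c\,q^{2/3}/\log^{4/3}q$, $\eta=O(1/d)$ and $\xi=O(1)$. Then, for any activation of degree $r+1$, the overlap stays below $d^{-1/4}$ throughout any $n=o(d^{3/2})$ samples, with probability $1-o(1)$.*

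**Putting things together.** With two passes, $J=\deg\sigma$. The activation degree needed for near-linear weak recovery therefore lies between $q^{2/3-o(1)}$ and $O(q)$. With a quadratic activation, $J=s$, and the same bounds apply to the number of passes. With a cubic activation, $J=2^s-1$, so the least sufficient number of passes satisfies
$$\big(\tfrac23-o(1)\big)\log_2q\le s\le\log_2q+O(1).$$

## 4 Proof Sketch

This section is informal. Complete proofs are in the appendices.

### 4.1 High Powers Move Away from the Origin

The function $g(z)e^{-z^2/2I}$ varies on the scale $\sqrt{I/q}$. This is a weighted Bernstein inequality in the style of Freud [Fre77]. If $I\gg q$ and $g$ is centered, then $g$ is small near the origin compared with $\|g\|_I$. The measure $g^I\phi$ thus lives where $z^2-1>0$.

### 4.2 Trading Real Moments for Complex Moments

Let $u\approx\cos\Omega z$ be a Chebyshev polynomial on an interval of length about $R$, so its degree is about $\Omega R$. We set
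$$g=T_2\big(u+(1-u^2)\delta\big),\qquad\delta\approx4\operatorname{Re}\big(p(z)e^{\mathrm i\Omega z}\big),$$
where $p$ is small, slowly varying and complex. The factor $1-u^2$ keeps the extreme values of $g$ at exactly $\pm1$. After averaging over the fast oscillation, the leading term of $T_k(g)$ is
$$\binom{3k-1}{k}\operatorname{Re}p^k.$$
The problem becomes one of cancelling moments of $p$, where positivity is no longer an obstacle.

### 4.3 Solving the Complex Problem

Take $p\propto(\sqrt m-\mathrm iz)^m$ and $\Omega\approx\sqrt m$. Each $p^k\phi$ consists of wave packets of frequency $\sqrt m$, so it is almost orthogonal to low-degree polynomials. The first $K\approx m^2$ of these functions are independent enough for a fixed-point argument to remove the remaining errors exactly.

To control the tails of $g^K$, we need $R\approx\Omega K$. This gives $q\approx m^3$ and $K\approx q^{2/3}$.

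The uncancelled modes $k>K$ decay like $e^{-km}$. If we only need the tails to be improbable, we can take $R^2\approx Km$. Then $q\approx m^2$, and the total signal is about $e^{-m^3}$.

## 5 Beyond Monomial Transformations

The second choice of $R$ gives links that resist every transformation of the label.

**Theorem 4.** *Let $q\ge C$ and $2\le P\le q/\log^9q$ be integers. There is an even link of degree $q$ such that, for any independent noise, including none,*
$$\sum_{j=1}^P\lambda_j^2\le e^{-L},\qquad L=\frac{c\,q^{3/2}}{P^{1/2}\log^{5/4}q}.$$

The weak signal is not caused by heavy tails. All but $o(1)$ of the variance of this link comes from a region where $|\sigma_*|\le2$.

Let $\mathbb P_1$ be the law of $n$ samples from (1) with uniform $\boldsymbol\theta$. Let $\mathbb P_0$ have the same input and label marginals, with inputs independent of labels. Define
$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\mathrm{Var}_0f}}.$$
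Here $f$ ranges over polynomials of total degree at most $D$ in the inputs, whose coefficients are arbitrary square-integrable functions of the labels.

**Corollary 5.** *For the link of Theorem 4, if $D\le d/16$, $\varepsilon\le1/20$ and*
$$n\le\varepsilon\min\big\{e^Ld,\ (d/4D)^{(P+1)/2}\big\},$$
*then $\mathrm{Adv}_D^2\le C\varepsilon$.*

For example, take $q=\lceil(\log d)^{2/3}\log\log d\rceil$ and $P=\lceil(\log\log d)^{1/6}\rceil$. Then tests of degree $\sqrt d$ have vanishing advantage for every $n=d^{O(1)}$.

The constant in the sample complexity of [LOSW24] is described there as exponential in $q$. Their guarantee for fixed $q$ is unaffected by Corollary 5. However, no bound $e^{O(q)}\mathrm{poly}(d)$ can hold uniformly in $q$ for low-degree tests.

In the other direction, Theorem 1 yields the order anticipated in [CM20], and it tolerates noise.

**Proposition 6.** *There is a polynomial-time estimator, using no knowledge of the link or the noise law, with the following guarantee. For every link of degree $q$ and every $\varepsilon\le1$, if $n\ge e^{Cq^2}d/\varepsilon^2$, then $\mathbb E\min_\pm\|\hat{\boldsymbol\theta}\pm\boldsymbol\theta\|\le\varepsilon$.*

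## 6 Conclusion and Future Directions

Batch reuse needs polynomially many label powers, and a cubic activation generates them in logarithmically many passes. The signal in those powers can nevertheless be superexponentially small. Links of degree $O(\sqrt{\log d})$ are learnable in polynomial time, while degree $(\log d)^{2/3+o(1)}$ is hard for low-degree tests.

The exact exponents remain open. We conjecture that $2/3$ and $3/2$ are correct, but we cannot even prove $C_q=o(q)$. Our lower bounds also require very large $q$, and exact values of $C_q$ in small degrees would be useful.

---

## Appendix

Auxiliary symbols are local to each appendix. We use two groups of classical facts.

**(F1)** (Markov, Bernstein, Chebyshev.) Suppose $\deg Q\le r$ and $|Q|\le M$ on $[-R,R]$. Inside this interval,
$$|Q'(x)|\le M\min\{r^2/R,\ r/\sqrt{R^2-x^2}\}.$$
For real $x$ outside it, $|Q(x)|\le M(2|x|/R)^r\le Me^{rx^2/R^2}$.

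**(F2)** We have $\sqrt{j!}\,\mathsf{He}_j(z)=\mathbb E(z\pm\mathrm iZ)^j$ and $\|\mathsf{He}_j\|_4\le3^{j/2}$. For real $x$, $|\mathsf{He}_j(x)|\le e^{x^2/4}$ [Ind61].

## A Proof of Theorem 1

### A.1 Proof of (i)

Rescale so that $\|g\|_I=1$. Put
$$\epsilon=\sqrt{q/I},\qquad R^2=2qI,\qquad Q(x)=g(x)(1-x^2/R^2)^q.$$
Then $\deg Q\le3q$ and $\int_{-R}^RQ^I\le\sqrt{2\pi}$. Let $M=\max_{[-R,R]}|Q|$. By Markov's inequality in (F1), $|Q|\ge M/2$ on an interval of length $R/(18q^2)$. Since $I\ge q$, this gives $M\le C$.

For $|x|\le R/2$, Bernstein's inequality gives $|Q(x)-g(0)|\le C\epsilon|x|$. Also $1\le(1-x^2/R^2)^{-q}\le e^{x^2/I}$. Hence
$$|g(x)-g(0)|\le C\epsilon|x|+C(e^{x^2/I}-1)\le C\epsilon e^{x^2/4}\qquad(|x|\le R/2).$$
By Cauchy–Schwarz, $\mathbb E[|g|\mathbf 1_{|Z|>R/2}]\le2/R\le C\epsilon$. So $\mathbb Eg=0$ forces $|g(0)|\le C\epsilon$. For small $\epsilon$ we get $|g|\le1/2$ on $[-2,2]$, and therefore
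$$\mathbb E[g^I(Z^2-1)]\ge3-4\,\mathbb E[g^I\mathbf 1_{|Z|\le2}]\ge3-4\cdot2^{-I}\ge2.$$
For a general nonconstant $g$, apply this to $g-\mathbb Eg$ and expand binomially.

We record one more consequence. Since $|g|\le C^q$ on $[-R/2,R/2]$, (F1) gives $|g(x)|\le C^q(1+|x|/R)^q$ everywhere. As $\|Z\|_{4qI}\le\sqrt2R$,
$$\|g\|_{4I}\le C^q\|g\|_I.\tag{A.1}$$

### A.2 Proof of (ii)

We may assume $q\ge4$. The nonzero, even, centered polynomials of degree at most $q$ form a connected set. It suffices to show that $\Theta(g)=\mathbb E[g^I(Z^2-1)]$ vanishes somewhere on it. For odd $I$, this follows from $\Theta(-g)=-\Theta(g)$.

Let $I$ be even. Then $\Theta(x^2-1)>0$, because all cumulants of $Z^2-1$ beyond the first are positive. It remains to find a negative value.

Let $r\in\{q,q+1\}$ be odd, $R=4\sqrt{qI}$ and $\epsilon=R/r\le4\sqrt{I/q}$. Consider the even polynomial
$$Q(x)=\frac\epsilon x\sin\big(r\arcsin(x/R)\big)=\pm\frac\epsilon xT_r(x/R).$$
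We have $Q\ge0.9$ for $|x|\le\epsilon/2$. By (F1) and $|\sin r\alpha|\le r|\sin\alpha|$,
$$|Q(x)|\le\min\{1,\epsilon/|x|\}\,e^{x^2/8I}\le(\epsilon/|x|)^{2/3}e^{x^2/8I}.$$
Thus $|\mathbb EQ|\le C\epsilon^{2/3}$. Keeping only the regions $|x|\le\epsilon/2$ and $|x|\ge1$ gives
$$\Theta(Q-\mathbb EQ)\le-c\epsilon2^{-I}+C(C\epsilon^{2/3})^I.$$
Since $I\ge2$, this is negative once $\epsilon$ is below an absolute constant. ∎

## B Construction of the Hard Links

### B.1 Parameters

Let $m$ be an integer and $2\le P\le m/\log^2m$. All estimates below hold once $m$ exceeds an absolute constant. Set
$$b=\sqrt m,\quad\rho=m^4,\quad\Omega=200\,b\log m,\quad K=\lfloor10^{-7}m^2/P^2\rfloor,\quad R=\frac N{8\Omega},$$
where $N$ is an even integer, chosen later, such that
$$100Km\log m\le R^2\le m^6.\tag{B.1}$$
Note that $c\log^4m\le K\le m^2$. Define
$$\zeta(z)=b-\mathrm iz,\qquad S_\ell=\sqrt{\ell!}\,e^{m/2},\qquad\mathcal L=\{km+j:1\le k\le K,\ 0\le j\le P\}.$$
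Both the size and the largest element of $\mathcal L$ are at most $2Km\le m^3$.

For real $\omega$, shifting the Gaussian integral and using (F2) gives
$$f_\ell(\omega):=\frac{\mathbb E[\zeta(Z)^\ell e^{\mathrm i\omega Z}]}{S_\ell}=e^{-(\omega^2+m)/2}\,\mathsf{He}_\ell(b+\omega),\qquad|f_\ell(\omega)|\le e^{-(\omega-b)^2/4}.\tag{B.2}$$
The inequality $t^\ell\le\sqrt{\ell!}\,e^{t^2/2}$ and condition (B.1) give, respectively, for $\ell\le2Km$,
$$|\zeta(z)^\ell\phi(z)|\le S_\ell\quad(-b\le\operatorname{Im}z\le0),\qquad|\zeta(x)|^\ell\le e^{x^2/4}\quad(x\in\mathbb R,\ |x|\ge R).\tag{B.3}$$

### B.2 Controlling One Moment at a Time

**Lemma 7.** *For each $\ell\in\mathcal L$, there is a real signed measure $\mu_\ell$ on $[0,2b]$, of total variation at most $e^{m/20}$, such that $\chi_\ell(z)=\int e^{\mathrm i\omega z}\,d\mu_\ell(\omega)$ satisfies*
$$\mathbb E[\chi_\ell(Z)\zeta(Z)^{\ell'}]=S_\ell\mathbf 1_{\ell=\ell'}\qquad(\ell'\in\mathcal L).$$

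**Proof.** Let $f=\sum_{\ell\in\mathcal L}a_\ell f_\ell$ have real coefficients with $\max|a_\ell|=1$, and put $M=\max_{[0,2b]}|f|$. By the Hahn–Banach and Riesz theorems, it suffices to show $M\ge e^{-m/20}$.

By Fourier inversion and analytic continuation,
$$F(z):=\phi(z)\sum_\ell\frac{a_\ell\zeta(z)^\ell}{S_\ell}=\frac1{2\pi}\int f(\omega)e^{-\mathrm i\omega z}\,d\omega.$$
Using (B.2) outside $[0,2b]$, we get
$$|F(z)|\le e^{m/50}\big(bM+m^3e^{-m/4}\big)\qquad(|\operatorname{Im}z|\le b/100).\tag{B.4}$$

We now find a point of this strip where $F$ is large. Choose $\ell_0=k_0m+j_0$ with $|a_{\ell_0}|=1$. Let $\zeta_0=\zeta(\sqrt{\ell_0-m})$, so that $|\zeta_0|^2=\ell_0$. For $0\le\alpha\le2\pi(P+1)/m$, define $z_\alpha$ by $\zeta(z_\alpha)=\zeta_0e^{\mathrm i\alpha}$. By the choice of $K$,
$$|\operatorname{Im}z_\alpha|\le\alpha\sqrt{\ell_0}\le\frac{4\pi P}m\sqrt{2Km}\le\frac b{100}.$$
Since $(\operatorname{Re}z_\alpha)^2=\ell_0-(b+\operatorname{Im}z_\alpha)^2$, Stirling's bound gives
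$$\frac{|\phi(z_\alpha)|\,|\zeta_0|^{\ell_0}}{S_{\ell_0}}\ge\frac{e^{-m/100}}{\sqrt{2\pi}}\Big(\frac{(\ell_0/e)^{\ell_0}}{\ell_0!}\Big)^{1/2}\ge\frac{e^{-m/100}}m.$$

Consider the trigonometric polynomial
$$G(\alpha)=\frac{F(z_\alpha)}{\phi(z_\alpha)}=\sum_\ell\frac{a_\ell\zeta_0^\ell}{S_\ell}e^{\mathrm i\ell\alpha}.$$
Let $\tau$ be translation by $2\pi/m$. The operator $\prod_{0\le j\le P,\,j\ne j_0}(\tau-e^{2\pi\mathrm ij/m})$ has norm at most $2^P$. It annihilates the terms with $\ell\not\equiv j_0\pmod m$. It multiplies the others by a common factor of modulus at least $(4/m)^P$.

Apply this operator to $G$ and average against $e^{-\mathrm i\ell_0\alpha}$ over $[0,2\pi/m]$. This isolates the term $\ell_0$, so
$$\max|G|\ge m^{-P}|\zeta_0|^{\ell_0}/S_{\ell_0}$$
on our range of $\alpha$. Hence $|F(z_\alpha)|\ge m^{-P-1}e^{-m/100}$ for some $\alpha$. Since $m^P=e^{o(m)}$, comparison with (B.4) gives $M\ge e^{-m/20}$. ∎

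For a real vector $\boldsymbol t$ in the cube $\mathcal Q=[-e^{-m/5},e^{-m/5}]^{\mathcal L}$, put $\chi=\sum t_\ell\chi_\ell$. Then
$$|\chi(z)|\le e^{-m/8+2b|\operatorname{Im}z|}.\tag{B.5}$$

### B.3 The Link and Its Phase

**The polynomial.** On the disc $|z|\le4R$, define
$$\vartheta=N\arcsin\frac z{8R},\qquad w=e^{\mathrm i\vartheta},\qquad Y=w^{-2},\qquad p_0=(\zeta/\rho)^m.$$
The function $u=\cos\vartheta=\pm T_N(z/8R)$ is an even polynomial. On the disc, $|p_0|\le m^{-m/2}$ and $|\vartheta'/\Omega-1|\le1/6$. In particular, $|w|^{\pm1}\le e^{7\Omega|\operatorname{Im}z|/6}$, and
$$e^{-3\Omega s}\le|Y(x-\mathrm is)|\le e^{-\Omega s}\qquad(s\ge0).\tag{B.6}$$
We call $s$ the *depth* of the point $x-\mathrm is$.

Let $F=p_0(1+\chi)w$ and $f(z)=2F(z)+2F(-z)$. For real $x$ we have $F(-x)=\overline{F(x)}$, so $f$ is even and real on the real axis. Also $|f|\le e^{7\Omega R}$ on the disc.

Let $\delta$ be the Taylor polynomial of $f$ at 0 of degree $2N=16\Omega R$. Cauchy's estimates give $|\delta-f|\le e^{-4\Omega R}$ for $|z|\le2R$. Define
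$$h=u+(1-u^2)\delta,\qquad g=2h^2-1.$$
Then $g$ is a real even polynomial of degree at most $8N$, and it depends continuously on $\boldsymbol t$.

**The amplitude.** Set
$$p=p_0(1+\chi)+\frac{\delta-f}{4w},\qquad\tilde p(z)=p(-z),\qquad X=p/Y.$$
Then $\delta=2(pw+\tilde p/w)$ exactly, so $w\delta/2=X+\tilde p$. Let
$$s_1=\frac{m\log m}{12\Omega},\qquad s_2=\frac b{40},\qquad\mathcal R=\{|\operatorname{Re}z|\le R+1,\ |\operatorname{Im}z|\le s_2\}.$$
On $\mathcal R$ we have $|p_0|\ge m^{-4m}$, and $\Omega R\ge2000\,m\log m$. Together with (B.5), this gives on $\mathcal R$, for $k\le K$,
$$|p/p_0-1-\chi|\le e^{-m},\qquad|p|^k\le2|p_0|^k,\qquad\tfrac12m^{-4m}\le|p|\le2m^{-m/2}.\tag{B.7}$$

**The phase.** Using the principal square root, define
$$\Delta(U,Y)=1-2(1+Y)U+(1-Y)^2U^2,$$
$$\Psi(U,Y)=\tfrac12\Big[1+Y-(1-Y)^2U+(1-Y)\sqrt{\Delta(U,Y)}\Big].$$
Take $U=X+\tilde p$. On the part of $\mathcal R$ where $-s_1\le\operatorname{Im}z\le1/\Omega$, we have $m^{-m/4}\le|Y|\le e^3$ and $|U|\le4m^{-m/4}$. There $\Psi=1+O(m^{-m/4})$, and
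$$v:=Y\,\Psi(X+\tilde p,Y)^{-2}$$
is analytic.

Substituting $u=w(1+Y)/2$ and $\delta=2U/w$ gives
$$w\Psi=h+\mathrm i\sin\vartheta\sqrt\Delta,\qquad\Delta=1-2u\delta-(1-u^2)\delta^2,\qquad1-h^2=\Delta\sin^2\vartheta.$$
On $[-R,R]$, $\Delta$ is positive. So on this interval
$$|v|=1,\qquad T_k(g)=\operatorname{Re}v^k,\qquad v(-x)=\overline{v(x)}.\tag{B.8}$$
In particular, $|g|\le1$ and $|\Psi|=1$ there.

Cauchy's estimate on discs of radius $1/\Omega$ gives $|(\log\Psi)'|\le\Omega/4$ at depths up to $s_1/2$. With (B.6), this yields
$$|v(x-\mathrm is)|\le e^{-\Omega s/2}\qquad(|x|\le R,\ 0\le s\le s_1/2).\tag{B.9}$$

### B.4 The Moment Map Is Close to the Identity

Let $\beta_k=\binom{3k-1}k$, so that $(27/4)^k/(6k)\le\beta_k\le(27/4)^k$. For $\ell=km+j\in\mathcal L$, define
$$M_\ell(\boldsymbol t)=\frac{\rho^{km}}{k\beta_kS_\ell}\int_{-R}^Rv^k\zeta^j\phi\,dx.\tag{B.10}$$
This is continuous in $\boldsymbol t$, and it is real by (B.8).

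**Lemma 8.** *Uniformly on $\mathcal Q$, $|M_\ell(\boldsymbol t)-t_\ell|\le m^Ce^{-m/4}$.*

**Proof.**

*Step 1: expansion.* Put $\epsilon=m^{-m/12}$ and, for now, treat $X,\tilde p,Y$ as independent variables. For $|X|\le1/3$ and $|\tilde p|,|Y|\le\epsilon$, the function $\Psi(X+\tilde p,Y)$ is analytic and equals $(1-X)(1+O(\epsilon))$. Write
$$\Psi(X+\tilde p,Y)^{-2k}=\sum_{a\ge0}\Phi_a(\tilde p,Y)X^a.$$
The coefficient of $X^k$ in $(1-X)^{-2k}$ is $\beta_k$. Cauchy's estimates on $|X|=1/3$ therefore give
$$|\Phi_a|\le2\cdot3^a(9/4)^k\le12k\beta_k3^{a-k},\qquad\Phi_k=\beta_k\big(1+O(k^2\epsilon)\big).\tag{B.11}$$

*Step 2: terms with $a\ge k$.* Move the integral in (B.10) to depth $s_1$. There $|Y|,|\tilde p|\le\epsilon$ and $|X|\le2m^{-m/4}$. Since $XY=p$, (B.11) gives
$$v^k=\beta_kp^k\big(1+O(k^2\epsilon)\big)+B,\qquad B=\sum_{a<k}\Phi_a\,p^aY^{k-a}.$$

*Step 3: terms with $a<k$.* The function $B$ is analytic and bounded by $7^k$ between depths $s_1$ and $s_2$. Move its integral to depth $s_2$. There $|Y|\le m^{-5m}$, so $|X|\ge m^m/2$. By (B.11),
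$$|B|\le|p|^k\sum_{a<k}|\Phi_a||X|^{a-k}=O(k\epsilon\beta_k|p|^k).$$

*Step 4: collecting errors.* Move the integral of $\beta_kp^k\zeta^j\phi$ back to the real axis. By (B.3) and (B.7),
$$|p^k\zeta^j\phi|\le2\rho^{-km}S_\ell$$
at all depths up to $s_2$. The horizontal error terms in Steps 2 and 3 thus contribute $O(Rk\epsilon)$ to $M_\ell$.

On the vertical sides of the three contour shifts, the integrands are at most $7^K\rho^Pe^{m-R^2/2}$. We have $e^{-R^2/2}\le m^{-50Km}$ and $\rho^{km}\le m^{4Km}$. So these sides contribute at most $e^{-m}$ to $M_\ell$.

*Step 5: main term.* On the real segment, (B.5) and (B.7) give
$$p^k\zeta^j=\rho^{-km}\zeta^\ell\big(1+k\chi+O(k^2e^{-m/4})\big).$$
Use (B.3) to bound the remainder and to extend the first two integrals to $\mathbb R$. This gives
$$M_\ell=\frac{\mathbb E\zeta^\ell}{kS_\ell}+\frac{\mathbb E[\chi\zeta^\ell]}{S_\ell}+O(m^Ce^{-m/4}).$$
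The first term has modulus at most $e^{-m/4}$, by (B.2) at $\omega=0$. The second equals $t_\ell$, by Lemma 7. ∎

### B.5 Proof of Theorem 2

Let $N$ be the least even integer with $R\ge512\,\Omega K$. Then (B.1) holds.

For $k\le K$, the polynomial $T_k(g)$ has degree at most $8NK\le R^2/8$ and is bounded by 1 on $[-R,R]$. By (F1) and (B.3),
$$\Big|\int_{|x|>R}T_k(g)\zeta^j\phi\Big|\le\int_{|x|>R}e^{3x^2/8}\phi\le e^{-R^2/8}\le m^{-12Km}.$$
This tail integral is real, because $g$ is even, and it is continuous in $\boldsymbol t$. Add it to the integral in (B.10), and call the resulting map $\widetilde M$. The bound of Lemma 8 still holds for $\widetilde M$.

Hence $\boldsymbol t\mapsto\boldsymbol t-\widetilde M(\boldsymbol t)$ maps $\mathcal Q$ into itself. Brouwer's theorem gives a point with $\widetilde M(\boldsymbol t)=0$.

The powers $\zeta^0,\dots,\zeta^P$ span the complex polynomials of degree at most $P$. Taking the combination equal to $\mathsf{He}_j$, and then real parts, gives
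$$\mathbb E[T_k(g(Z))\,\mathsf{He}_j(Z)]=0\qquad(1\le k\le K,\ 0\le j\le P).$$
The cases $j=0$, $k=1,2$ show that $\sigma_*=\sqrt2\,g$ has mean 0 and variance 1. Each $\sigma_*^i$ with $i\le K$ is a combination of $T_0(g),\dots,T_K(g)$. So $\mathrm{IE}(\sigma_*^i)>P$.

The degree is at most $8N\le Cm^3\log^2m/P^2$. It is at most $q$ if we take
$$m=\lfloor c(qP^2/\log^2q)^{1/3}\rfloor.$$
For large $q$, the hypothesis $P\le q/\log^9q$ gives $P\le m/\log^2m$. Finally, $K\ge c\,(q/(P\log^2q))^{2/3}$. ∎

### B.6 Proof of Theorem 4

Now let $N$ be the least even integer with $R^2\ge100Km\log m$. Lemma 8 and Brouwer's theorem give a point $\boldsymbol t$ with $M_\ell(\boldsymbol t)=0$ for all $\ell$. Therefore
$$\hat\nu_j(k):=\int_{-R}^Rv^k\,\mathsf{He}_j\,\phi\,dx=0\qquad(1\le k\le K,\ 0\le j\le P).\tag{B.12}$$
For $k\in\mathbb Z$, the numbers $\hat\nu_j(k)$ are the Fourier coefficients of a real signed measure $\nu_j$ on the unit circle. This measure is the image of $\mathbf 1_{[-R,R]}\mathsf{He}_j\phi\,dx$ under $v$.

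**The remaining coefficients.** Fix $1\le j\le P$. Since $\mathbb E\,\mathsf{He}_j=0$, Cauchy–Schwarz gives $|\hat\nu_j(0)|\le e^{-R^2/4}$.

For $k>K$, move the contour to depth $s_1/2$. On $\mathcal R$, (F2) gives $|\mathsf{He}_j(z)|\le(|z|+\sqrt j)^j\le e^m$. Applying (B.9) on the bottom side and on the two vertical sides yields
$$|\hat\nu_j(k)|\le e^{3m}\big(m^{-km/48}+e^{-R^2/2}/k\big).$$
Negative indices give complex conjugates. By Parseval's identity, $\nu_j$ has an $L^2$ density, and its total variation is at most
$$\Big(\sum_{k\in\mathbb Z}|\hat\nu_j(k)|^2\Big)^{1/2}\le m^{-Km/50}.$$

**Conditional expectations.** Let $G_j=\mathbb E[\mathsf{He}_j(Z)\mid g(Z)]$. On $[-R,R]$, $g=\operatorname{Re}v$ is a function of $v$. Testing against the sign of $G_j$ therefore gives
$$\mathbb E|G_j|\le m^{-Km/50}+e^{-R^2/4}.$$
By Jensen's inequality and (F2), $\mathbb EG_j^4\le9^j$. Hölder's inequality now yields
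$$\sum_{j=1}^P\mathbb EG_j^2\le\sum_{j=1}^P(\mathbb E|G_j|)^{2/3}(\mathbb EG_j^4)^{1/3}\le m^{-Km/100}.$$
Invertible affine changes of $g$ leave this sum unchanged. By Jensen's inequality, independent noise cannot increase it.

**Normalization and degree.** We have $N/R^2=O(\sqrt{\log m/K})=o(1)$. So (F1) gives $\mathbb E[g^2\mathbf 1_{|Z|>R}]=o(1)$. By (B.12) with $j=0$, $g$ has mean $o(1)$ and variance $\frac12+o(1)$. Let $\sigma_*$ be its standardization, which is bounded by 2 on $[-R,R]$.

The degree is at most $Cm^2\log^{3/2}m/P$. It is at most $q$ if we take
$$m=\lfloor c\sqrt{qP}/\log^{3/4}q\rfloor.$$
Then $P\le m/\log^2m$, and $Km\log m\ge c\,q^{3/2}P^{-1/2}\log^{-5/4}q$. ∎

## C Proof of Theorem 3

We use a drift and martingale argument in the manner of [BGJ21, LOSW24]. In this appendix, implicit constants may depend on everything except $d$ and the current iterate.

### C.1 The Population Update

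Write
$$\kappa=\langle\boldsymbol w,\boldsymbol\theta\rangle,\qquad u=\langle\boldsymbol w,\boldsymbol x\rangle,\qquad\varrho=\eta\|\boldsymbol x_\perp\|^2,\qquad\gamma=(1-\xi)\eta.$$
After $a$ passes, $\boldsymbol w'=\boldsymbol w+\eta\psi_a\boldsymbol x_\perp$, where $\psi_0=0$ and $\psi_a=\psi_{a-1}+y\sigma'(u+\varrho\psi_{a-1})$. By induction,
$$\psi_s=\sum_{i=1}^J\varrho^{i-1}y^iA_i(u)$$
for fixed polynomials $A_i$. With $G=\psi_s\cdot(Z-\kappa u)$, the next overlap is
$$\kappa^+=\frac{\kappa+\gamma G}{\sqrt{1+\gamma^2\psi_s^2\|\boldsymbol x_\perp\|^2}}.\tag{C.1}$$
All fixed moments of $\psi_s$ and $G$ are $O(1)$.

### C.2 Proof of (i)

The quantity $V_a=1+u+\varrho\psi_a$ satisfies $V_a=V_{a-1}+\varrho yV_{a-1}^r$. Induction gives $A_i(u)=a_i(1+u)^{1+i(r-1)}$, with $a_i>0$ for every $i\le J$. Thus $\mathbb EA_i(Z)>0$ and $\mathbb E[ZA_i(Z)]>0$.

Condition on the projection of $\boldsymbol x$ onto the span of $\boldsymbol w$ and $\boldsymbol\theta$. The rest of $\|\boldsymbol x_\perp\|^2$ is an independent $\chi^2_{d-2}$ variable. So replacing $\varrho$ by $c_\eta$ changes $\mathbb EG$ by $O(1/d)$.

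Write $u=\kappa Z+\sqrt{1-\kappa^2}Z'$, with $Z'$ an independent standard Gaussian. Expanding in $\kappa$ gives $\mathbb EG=\mu_1+\mu_2\kappa+O(\kappa^2+1/d)$, where
$$\mu_1=\sum_ic_\eta^{i-1}\,\mathbb E[y^iZ]\,\mathbb EA_i(Z),\qquad\mu_2=\sum_ic_\eta^{i-1}\,\mathbb E[y^i(Z^2-1)]\,\mathbb E[ZA_i(Z)].$$
By Theorem 1, the least $i$ with $\mathbb E[\sigma_*^i(Z^2-1)]\ne0$ is at most $J$. For this $i$, the same value equals $\mathbb E[y^i(Z^2-1)]$. Hence $\mu_2$ is a nonzero polynomial in $c_\eta$. Exclude its roots, and choose the sign of $\gamma=\pm c_\eta/(d\log d)$ so that $\gamma\mu_2>0$.

By (C.1), $\mathrm{Var}(\kappa^+)=O(\gamma^2)$ and
$$\mathbb E\kappa^+=\kappa+\gamma\big(\mu_1+\mu_2\kappa+O(\kappa^2+|\kappa|/\log d+1/d)\big).$$
Let $c_*>0$ be a small constant, and stop the process when $|\kappa_t|\ge c_*$.

*Case $\mu_1\ne0$.* Before stopping, the drift has a fixed sign and size at least $|\gamma\mu_1|/2$. Over $\lceil8/|\gamma\mu_1|\rceil=O(d\log d)$ steps it would total at least 4, while the martingale part has variance $O(|\gamma|)$. So the process stops by then with probability $1-o(1)$.

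*Case $\mu_1=0$.* With probability $1-o(1)$, $\kappa_0^2\ge1/(d\sqrt{\log d})$. Condition on such a start, and also stop if $|\kappa_t|\le|\kappa_0|/2$. Before stopping, the conditional mean of $\kappa_{t+1}$ is $(1+\alpha_t)\kappa_t$, with $\alpha_t\ge\gamma\mu_2/2$.

The stopped process $\kappa_t/\prod_{t'<t}(1+\alpha_{t'})$ is a martingale. Its total variance is at most
$$O(\gamma^2)\sum_{t\ge0}(1+\gamma\mu_2/2)^{-2t}=O(|\gamma|)=o(\kappa_0^2).$$
By Doob's inequality, with probability $1-o(1)$ we have $|\kappa_t|>(1+\gamma\mu_2/2)^t|\kappa_0|/2$ up to and including the stopping time. So $|\kappa_t|$ reaches $c_*$ within $O(d\log^2d)$ steps.

### C.3 Proof of (ii)

Take the link of Theorem 2 with $P=3$. Expanding in the noise gives
$$\mathbb E[y^iZ^j]=\mathbb Ey^i\,\mathbb EZ^j\qquad(i\le J,\ j\le3).\tag{C.2}$$
Write $\boldsymbol x=Z\boldsymbol\theta+\boldsymbol x'$, where $\boldsymbol x'$ is independent of $(Z,y)$. Then
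$$u=\kappa Z+\langle\boldsymbol w,\boldsymbol x'\rangle,\qquad\varrho=\eta(\|\boldsymbol x'\|^2+Z^2-u^2).$$
Expand $G$ as a polynomial in $y$ and $Z$. Apart from the last factor $Z-\kappa u$, each power of $Z$ carries a factor $O(|\kappa|+d^{-1/2})$. So for $j\ge1$, the coefficient of $y^iZ^j$ has expectation $O((|\kappa|+d^{-1/2})^{j-1})$.

If $y$ were independent of $\boldsymbol x$, the symmetry $\boldsymbol x_\perp\mapsto-\boldsymbol x_\perp$ would give $\mathbb EG=0$. By (C.2), only the terms with $j\ge4$ differ from that case. Hence
$$\mathbb EG=O\big((|\kappa|+d^{-1/2})^3\big).$$

While $|\kappa|<d^{-1/4}$, (C.1) now gives
$$\mathbb E(\kappa^+)^2\le\mathbb E(\kappa+\gamma G)^2\le\kappa^2+O(d^{-2}).$$
We have $\mathbb E\kappa_0^2=1/d$. Markov's inequality for the stopped process gives
$$\mathbb P\Big(\max_{t\le n}|\kappa_t|\ge d^{-1/4}\Big)\le\sqrt d\,\big(d^{-1}+O(nd^{-2})\big)=o(1).\qquad∎$$

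## D Sample Complexity

### D.1 Proof of Corollary 5

We use the Hermite expansion of [DPLB24]. Let $G_j(y)=\mathbb E[\mathsf{He}_j(Z)\mid y]$ and
$$\Lambda_{\boldsymbol\theta}=\sum_{j_1+\dots+j_n\le D}\ \prod_{i=1}^nG_{j_i}(y_i)\,\mathsf{He}_{j_i}(\langle\boldsymbol\theta,\boldsymbol x_i\rangle).$$
Expanding an admissible $f$ in Hermite polynomials of the inputs shows that $\mathbb E_1f=\mathbb E_0[f\,\mathbb E_{\boldsymbol\theta}\Lambda_{\boldsymbol\theta}]$. By orthogonality,
$$\mathrm{Adv}_D^2=\sum_{k=1}^Da_k\,\mathbb E\langle\boldsymbol\theta,\boldsymbol\theta'\rangle^k,\qquad\text{where}\quad\sum_ka_kt^k=\Big(1+\sum_{j\ge1}\lambda_j^2t^j\Big)^n$$
and $\boldsymbol\theta'$ is an independent copy of $\boldsymbol\theta$.

Put $t_k=2\sqrt{k/d}\le1/2$. Then $\mathbb E\langle\boldsymbol\theta,\boldsymbol\theta'\rangle^k\le(k/d)^{k/2}=2^{-k}t_k^k$. The link is even, so $\lambda_1=0$. Also $\lambda_j\le1$ for all $j$. Theorem 4 and the hypothesis on $n$ give
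$$n\sum_j\lambda_j^2t_k^j\le n\big(e^{-L}t_k^2+2t_k^{P+1}\big)\le6\varepsilon k.$$
All $a_k$ are nonnegative and $a_0=1$, so $a_kt_k^k\le e^{6\varepsilon k}-1$. Therefore
$$\mathrm{Adv}_D^2\le\sum_{k\ge1}2^{-k}(e^{6\varepsilon k}-1)\le C\varepsilon.\qquad∎$$

### D.2 Proof of Proposition 6

**Some monomial has signal.** Let $I=O(q)$ be an even exponent from Theorem 1(i), and put $A=\|\sigma_*\|_I\ge1$.

For complex $|t|\le1/4$, we have $|\mathbb Ee^{t\varsigma}-1|\le1/2$. So $1/\mathbb Ee^{t\varsigma}=\sum_kb_kt^k/k!$ with $|b_k|\le2\cdot4^kk!$. Comparing coefficients gives
$$\sigma_*(Z)^I=\sum_{i=0}^I\binom Iib_{I-i}\,\mathbb E[y^i\mid Z].$$
By Theorem 1(i), some $1\le i\le I$ therefore satisfies
$$|\mathbb E[y^i\mathsf{He}_2(Z)]|\ge e^{-CI\log I}A^I.$$
By (A.1), $B:=\|y^i\|_4\le(C^qA+CI)^I\le e^{Cq^2}A^I$.

**Some threshold has signal.** Let $\Gamma(t)=\mathbb E[\mathbf 1_{y>t}\mathsf{He}_2(Z)]$ and $\Gamma_*=\sup_t|\Gamma(t)|$. We have $|\Gamma(t)|\le\mathbb P(|y|\ge|t|)^{1/2}\le(B/|t|^i)^2$. Hence
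$$|\mathbb E[y^i\mathsf{He}_2(Z)]|=\Big|\int it^{i-1}\Gamma(t)\,dt\Big|\le2B\int_0^\infty\min\{\Gamma_*,a^{-2}\}\,da=4B\sqrt{\Gamma_*}.$$
It follows that $\Gamma_*\ge e^{-Cq^2}$.

**The estimator.** We use a variant of the thresholded PCA of [CM20]. Define
$$\widehat{\boldsymbol M}_t=\frac1n\sum_{i=1}^n\mathbf 1_{y_i>t}(\boldsymbol x_i\boldsymbol x_i^\top-\boldsymbol I_d),\qquad\mathbb E\widehat{\boldsymbol M}_t=\sqrt2\,\Gamma(t)\,\boldsymbol\theta\boldsymbol\theta^\top.$$
There are at most $n+1$ distinct such matrices. Select one of largest operator norm, and output a unit eigenvector for its eigenvalue of largest modulus.

Let $\mathcal E=\sup_t\|\widehat{\boldsymbol M}_t-\mathbb E\widehat{\boldsymbol M}_t\|$. After symmetrization and sorting by label, this supremum is at most a maximum over partial sums of independent symmetric matrices. Lévy's maximal inequality, desymmetrization and the standard Gaussian covariance bound give, for $n\ge d$,
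$$\mathbb E\mathcal E\le8\,\mathbb E\Big\|\frac1n\sum_i\boldsymbol x_i\boldsymbol x_i^\top-\boldsymbol I_d\Big\|\le C\sqrt{d/n}.$$
The selected threshold satisfies $\sqrt2|\Gamma(t)|\ge\sqrt2\Gamma_*-2\mathcal E$. The Davis–Kahan theorem then gives $\min_\pm\|\hat{\boldsymbol\theta}\pm\boldsymbol\theta\|\le C\mathcal E/\Gamma_*$, a bound that is trivial when $\mathcal E>\Gamma_*/4$. Taking expectations completes the proof. ∎
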